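# On the admissible serial correlations of illiquid stocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a stock has many zero returns, its autocorrelations can be rescaled so as to describe the price changes only. We determine which values the rescaled correlogram can take, when the dates of the price changes form a renewal process that is not caused by the returns. The correlogram need not be positive definite. A finite set of values can occur if and only if a renewal-weighted version of its Toeplitz matrix is positive definite. The same matrix gives corrected Yule–Walker equations, whose solution is a minimax forecast. For independent zeros, all the short memory correlograms are classified. The linear $R^2$ of the returns cannot exceed the probability of a price change. Equality forces the returns to be a multidimensional bid-ask bounce, whose correlogram is given by a finite Blaschke product.

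*JEL Classification:* C22; C53; C58.

## 1 Introduction

The daily returns $r_t$ of an illiquid stock are often exactly zero. Let $a_t=1$ if $r_t\neq0$, and $a_t=0$ otherwise. To measure the dependence between price changes, Raïssi (2020) proposed to consider

$$\rho(h)=corr(r_t,r_{t-h})\,\frac{P(a_t=1)}{P(a_ta_{t-h}=1)},\tag{1}$$

denoted there by $\rho_\epsilon(h)$. That paper gives estimators which allow for time-varying variance and liquidity, and suggests using (1) to specify an ARMA model. See Patilea and Raïssi (2021) for the powers of the returns.

The correction in (1) comes from the missing values literature (see Parzen (1963), Dunsmuir and Robinson (1981) or Stoffer and Toloi (1992)). There $r_t=a_ty_t$, with $(y_t)$ independent of $(a_t)$. Then $\rho$ is the autocorrelation function of $(y_t)$, and its possible values are the positive definite sequences. However, a zero return is not a missing value, and today's price change may depend on which of the previous days were inactive. Hence we ask: *given the law of the zeros, which sequences can be equal to (1)?* To our knowledge this question has not been considered, although the ARMA reading of (1) depends on the answer.

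We answer it when the zeros follow a renewal process, for instance a Markov chain, and are not caused by the returns. Let $u_h=P(a_{t+h}=1|a_t=1)$. It turns out that $\rho(1),\dots,\rho(m)$ can occur if and only if the matrix

$$M_m=\Big[\,u_{\min(i,j)}\;u_{|i-j|}\;\rho(|i-j|)\,\Big]_{0\le i,j\le m}\tag{2}$$

is positive definite. For the whole correlogram, and in contrast with Herglotz's theorem, the positivity of all these matrices is not sufficient. We find the missing condition for short memory correlograms, when either the spectral density is positive or the zeros are independent. In the latter case, only an explicit family of rational correlograms survives on the boundary, and we identify the processes that produce them.

The closest ideas we know of come from control over channels that lose packets. Elia (2005) and Silva and Pulgar (2011) treat independent losses as an additive noise subject to a signal-to-noise constraint. The same device is behind our bound on the $R^2$ and its converse away from equality, where we also solve a bilinear equation as in Giraitis and Surgailis (2002). Our second moment recursions are of the kind used for jump linear systems (see Costa, Fragoso and Marques (2005)). The link between inner functions and rank one perturbations of unitary operators is due to Clark (1972). The contributions of this paper are the exact criterion (2), its version for infinitely many lags, and the classification of the equality case.

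### 1.1 An example from market microstructure

Consider the model of Roll (1984) with a constant efficient price: $r_t=(Q_t-Q_{t-1})/2$, where the $Q_t$ are independent symmetric signs. The zeros are as regular as possible, since $P(a_t=1)=1/2$ whatever the past. All the price changes have the same size, so that (1) is a genuine conditional correlation. Two consecutive price changes have opposite signs, and

$$\rho(1)=-1,\qquad\rho(h)=0\quad(h\geq2).$$

No stationary series has these autocorrelations. The Yule–Walker equations of order two read $\phi_1-\phi_2=-1$ and $\phi_2-\phi_1=0$, and have no solution. This failure concerns the population values, so it does not disappear in large samples.

The paper is organized as follows. Section 2 gives the assumptions. The admissible correlograms are characterized in Section 3. Forecasting is considered in Section 4, and explicit examples in Section 5. Section 6 concludes. The proofs are placed after the references.

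We write $\mathcal F_t=\sigma\{r_l:l\le t\}$ and $i\wedge j=\min(i,j)$. For symmetric matrices, $A\succ0$ means positive definite, and $A\preceq B$ means that $B-A$ is positive semidefinite. The $j$th coordinate vector is $\iota_j$.

## 2 The theoretical framework

Except in Section 3.3, the process $(r_t)_{t\in\mathbb Z}$ is strictly stationary. Ergodicity is not required.

**Assumption 1 (Renewal zeros).** The dates with $a_t=1$ form a stationary renewal process. The duration $D$ between two such dates satisfies $f_d:=P(D=d)>0$ for all $d\ge1$, and $E(D)<\infty$.

We set $p=P(a_t=1)=1/E(D)$ and $q=1-p$. Independent zeros correspond to $f_d=pq^{d-1}$. All the two-state Markov chains with positive transition probabilities are covered, as well as zeros with long memory (see Zamparo (2021)). We have $u_0=1$ and

$$u_k=\sum_{d=1}^kf_du_{k-d}\quad(k\ge1),\qquad\sum_{d=0}^kP(D>d)u_{k-d}=1,\qquad\lim_{k\to\infty}u_k=p,\tag{3}$$

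see Feller (1968), Chapter XIII.

**Assumption 2 (Non-causality).** $P(a_t=1|\mathcal F_{t-1})=P(a_t=1|a_l,\ l<t)$.

Thus the signs and sizes of the past price changes do not help to predict the zeros. The price changes may depend on the past zeros in any way. Assumption 2 holds whenever $r_t$ is a function of $(a_l)_{l\le t}$ and of a process independent of the zeros, and in particular in the missing values model. By iterated conditioning, it implies that on $\{a_t=1\}$ the subsequent durations are iid and independent of $\mathcal F_t$. Hence

$$E(a_{t+h}|\mathcal F_t)=u_h\quad\text{on }\{a_t=1\}.\tag{4}$$

**Assumption 3 (Normalization).** $E(r_t|a_t=1)=0$ and $E(r_t^2|a_t=1)=1$.

Then (1) becomes $\rho(h)=E(r_tr_{t-h}|a_ta_{t-h}=1)$, with $\rho(0)=1$. The usual autocorrelations are $\gamma(h)=u_{|h|}\rho(|h|)$.

The law of $D$ is fixed. We say that a vector $\Gamma(m)=(\rho(1),\dots,\rho(m))'$, or a sequence $(\rho(h))_{h\ge1}$, is *admissible* if it is produced by some process fulfilling Assumptions 1–3.

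**Remark 2.1.** The quantity (1) is the limit of the estimators of Raïssi (2020). It can exceed one in absolute value, since $E(r_t^2|a_ta_{t-h}=1)$ may differ from one. Section 1.1 shows that the lack of positive definiteness is a separate phenomenon.

## 3 Admissible serial correlations in presence of zero returns

### 3.1 A finite number of lags

Let us write the matrix (2) as

$$M_m=[u_{i\wedge j}\gamma(i-j)]=\begin{pmatrix}1&c_m'\\c_m&N_m\end{pmatrix}.$$

When $M_m\succ0$, define

$$\phi=(\phi_1,\dots,\phi_m)'=N_m^{-1}c_m,\qquad s_m^2=1-c_m'N_m^{-1}c_m>0.\tag{5}$$

**Proposition 3.1.** *The vector $\Gamma(m)$ is admissible if and only if $M_m\succ0$. In this case it is produced by the stationary ergodic solution of*

$$r_t=a_t\left(\phi_1r_{t-1}+\dots+\phi_mr_{t-m}+s_m\eta_t\right),\tag{6}$$

*where $(\eta_t)$ is iid $\mathcal N(0,1)$ and independent of $(a_t)$.*

Therefore the model (6) reproduces the first $m$ correlations of any process in our framework, however nonlinear. The missing values model does not have this property.

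**Remark 3.1.** The exact range of $\rho(h)$ is $|\rho(h)|<u_h^{-1/2}$. The bound follows from the minor of $M_h$ with indices $\{0,h\}$. Every such value is reached by setting the lower lags to zero.

**Remark 3.2.** For independent zeros, let $\alpha_j$ be the usual partial autocorrelations computed from $\gamma$. Here $N_m=p[\gamma(i-j)]$, so that

$$s_m^2=\frac1p\Big\{\prod_{j=1}^m(1-\alpha_j^2)-q\Big\}.$$

The criterion is then that all $|\alpha_j|<1$ and $\prod_{j\le m}(1-\alpha_j^2)>q$.

**Remark 3.3.** With $C(z)=1+2\sum_{h\ge1}\gamma(h)z^h$, the generating function of the entries of (2) is

$$\frac{C(z)+\overline{C(w)}}{2\{1-\sum_df_d(z\bar w)^d\}}.$$

Thus $M_m$ is a Carathéodory interpolation matrix for the kernel $\{1-\sum_df_d(z\bar w)^d\}^{-1}$, which has the complete Nevanlinna–Pick property (see Agler and McCarthy (2000)). We do not use this theory. It concerns the existence of an analytic function, for which singular matrices are allowed, whereas no return process has a singular $M_m$.

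### 3.2 The whole correlogram

**Assumption 4 (Short memory).** $\sum_{h\ge1}h|\rho(h)|<\infty$.

Introduce the normalized spectral density of the returns and, when $F\geq0$, its geometric mean:

$$F(\lambda)=1+2\sum_{h\ge1}u_h\rho(h)\cos(h\lambda),\qquad G=\exp\Big\{\frac1{2\pi}\int_{-\pi}^{\pi}\log F(\lambda)\,d\lambda\Big\}.$$

If all the $M_m$ are positive definite, then $s_m^2$ decreases to a limit $s_\infty^2\geq0$.

**Proposition 3.2.** *Suppose that Assumption 4 holds and that $F(\lambda)>0$ for all $\lambda$. The sequence $(\rho(h))$ is admissible if and only if $M_m\succ0$ for all $m$ and $s_\infty^2>0$.*

The positivity of $F$ cannot be removed, since $s_\infty^2=0$ in the example of Section 1.1 (see Section 5). For independent zeros, we now find all the exceptions.

We call $(r_t)$ a *bounce process* if there exist an orthogonal $k\times k$ matrix $O$, a unit vector $v$ and a stationary process $(x_t)$ in $\mathbb R^k$ such that

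$$r_t=a_t\,v'x_{t-1},\qquad x_t=O(x_{t-1}-2r_tv).\tag{7}$$

The state is transformed by $O$ every day, and is first reflected in a fixed hyperplane if the price changes. For $k=1$ and $O=1$, the price jumps back and forth between a bid and an ask.

Recall that a *finite Blaschke product* is a rational function with no pole in the closed unit disc and with modulus one on the unit circle.

**Proposition 3.3.** *Suppose that the zeros are independent and that Assumption 4 holds. The sequence $(\rho(h))$ is admissible if and only if one of the following conditions is fulfilled:*

*(a) $F\ge0$ and $G>q$.*

*(b) There is a finite Blaschke product $B(z)=\sum_{h\ge0}B_hz^h$, with real coefficients and $B_0=1-2p$, such that*

$$\rho(h)=\frac{B_h}{4pq},\qquad h\ge1.$$

*In case (b) we have $G=q$, and every process fulfilling Assumptions 1–3 with this correlogram is a bounce process. For one of them, each price change is $\mathcal N(0,1)$ conditionally on the whole sequence $(a_t)$.*

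Since $1-G$ is the $R^2$ of the linear regression of $r_t$ on its past, we obtain $R^2\le p$. This is the only restriction on the spectral density until equality is reached. At equality, short memory forces the returns to have a finite dimensional state, and no new randomness other than the zeros.

The comparison with the missing values model is simple. That model requires $1+2\sum_h\rho(h)\cos(h\lambda)=(F(\lambda)-q)/p$ to be non-negative. It therefore asks that the *minimum* of $F$ be at least $q$, while the actual constraint bears on its *geometric mean*. In particular, no sequence in (b) is positive definite, although each of them consists of genuine conditional correlations.

### 3.3 The non stationary case

In the framework of Raïssi (2020), the variance and the liquidity vary while $\rho(h)$ stays constant. This requirement is governed by the most liquid period.

**Assumption 5 (Time-varying liquidity).** The sequence $(a_t)_{1\le t\le n}$ has the law of $(b_ta_t^*)$, where $(a_t^*)$ fulfills Assumption 1. The $b_t$ are independent Bernoulli variables, independent of $(a_t^*)$, with means $g(t/n)\in(0,1]$. The function $g$ equals one on some interval of positive length.

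**Proposition 3.4.** *Let $M_m$ be computed from the law of $(a_t^*)$, and let $\sigma_t>0$ be deterministic. Then $M_m\succ0$ if and only if, for every $n$, there exist returns $r_t=\sigma_t\epsilon_t$ fulfilling Assumptions 2 and 5 such that, at all dates,*

$$E(\epsilon_t|a_t=1)=0,\qquad E(\epsilon_t\epsilon_{t-h}|a_ta_{t-h}=1)=\rho(h),\quad0\le h\le m.$$

Hence a correlogram can always be kept when price changes are removed at random, but it may have to change when the liquidity increases.

## 4 An index for the predictability of the price changes

The system (5) replaces the Yule–Walker equations:

$$\sum_{j=1}^mu_{i\wedge j}\,u_{|i-j|}\,\rho(|i-j|)\,\phi_j=u_i\rho(i),\qquad i=1,\dots,m.\tag{8}$$

The next result shows that $1-s_m^2$ is exactly the predictability guaranteed by $\Gamma(m)$.

**Proposition 4.1.** *Let $\Gamma(m)$ be admissible. Then*

$$\inf_\pi\ \sup\ E\left[\{r_t-\pi(r_{t-1},r_{t-2},\dots)\}^2\,\big|\,a_t=1\right]=s_m^2.$$

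*The infimum is over all measurable functions $\pi$, and the supremum is over the processes fulfilling Assumptions 1–3 with this $\Gamma(m)$. The forecast $\sum_{j\le m}\phi_jr_{t-j}$ has risk $s_m^2$ for each of these processes.*

For ergodic returns, $\phi$ and $s_m^2$ are estimated consistently by inserting in (8) the "pr" estimator of Raïssi (2020) and the empirical versions of the $u_h$.

## 5 Illustrations

**A single non-zero lag.** Let the zeros be independent, with $\rho(1)=x$ and $\rho(h)=0$ for $h\ge2$. Then $F\ge0$ means $|x|\le1/(2p)$, and $G=(1+\sqrt{1-4p^2x^2})/2$. Case (b) of Proposition 3.3 only occurs for $p=1/2$ and $x=\pm1$. The admissible values are therefore

$$|x|<\sqrt{q/p}\quad\text{if }p<1/2,\qquad|x|\le\frac1{2p}\quad\text{if }p\ge1/2.$$

The classical MA(1) bound $1/2$ is recovered as $p\to1$. The example of Section 1.1 lies at the junction of the two regimes. For that example, (8) gives $\phi_j=-2\{1-j/(m+1)\}$ and $s_m^2=1/(m+1)$.

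**Clustered zeros.** For $m=2$, the criterion is $u_1\rho(1)^2<1$ together with

$$\{u_2\rho(2)-u_1^2\rho(1)^2\}^2<\{1-u_1\rho(1)^2\}\{u_2-u_1^3\rho(1)^2\}.$$

The vector $(-1,0)'$ is admissible for independent zeros with $p=1/2$. It is not admissible for the Markov chain with the same $p$ and $u_1=3/4$, for which $u_2=5/8$. So the proportion of zeros alone does not decide the question.

**Order selection.** In the model (6) with $m=1$ and independent zeros, we have $\rho(1)=\phi_1$ and $\rho(2)=p\phi_1^2$. Reading $\rho$ as an ordinary autocorrelation function gives a spurious partial autocorrelation $-q\phi_1^2/(1-\phi_1^2)$ at lag two. It is about $-0.12$ for $q=0.59$ and $\rho(1)=0.41$, the values reported for the HF stock in Raïssi (2020). The equations (8) of order two return $(\phi_1,0)'$.

## 6 Conclusion

The serial correlations of price changes obey their own positivity condition, in which the Toeplitz matrix is replaced by (2). Each admissible vector is produced by an autoregression on the observed returns, and its coefficients give a minimax forecast. With independent zeros and short memory, the bounce processes are the only returns that reach the largest possible linear predictability.

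The finite lag result is complete under Assumptions 1–3. For infinitely many lags, we have not classified the correlograms violating Assumption 4, nor the case where the zeros are dependent and $F$ vanishes at some frequency.

## Proofs

We write $P^0=P(\cdot|a_0=1)$. Under $P^0$, the dates of the price changes are $\dots<\tau_{-1}<\tau_0=0<\tau_1<\dots$. The durations $D_k=\tau_k-\tau_{k-1}$ are iid, and $(r_{\tau_k})_{k\in\mathbb Z}$ is stationary.

### Proof of Proposition 3.1

*Necessity.* Let $X_t=(r_t,\dots,r_{t-m})'$. For $0\le i\le j\le m$, the product $r_{t-i}r_{t-j}$ is $\mathcal F_{t-i}$-measurable and vanishes unless $a_{t-i}=1$. From (4),

$$E(a_tr_{t-i}r_{t-j})=u_iE(r_{t-i}r_{t-j})=p\,u_i\gamma(j-i).$$

Therefore

$$M_m=E(X_tX_t'|a_t=1).\tag{9}$$

Let $\beta\in\mathbb R^{m+1}$ be non-zero, and let $j$ be the smallest index with $\beta_j\ne0$. The event

$$\{a_t=a_{t-j}=1,\ a_{t-j-1}=\dots=a_{t-m}=0\}$$

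has probability $p\,u_jP(D>m-j)>0$. On this event, $\beta'X_t=\beta_jr_{t-j}\ne0$. Thus $E(X_tX_t'|a_t=1)\succ0$.

*Sufficiency.* Runs of $m$ zeros occur almost surely in the arbitrarily remote past, and (6) restarts from zero after each of them. So (6) has a unique solution, which is a fixed function of $(a_l,\eta_l)_{l\le t}$. This solution is stationary, ergodic and symmetrically distributed. It is almost surely non-zero when $a_t=1$, and it fulfills Assumption 2. It remains to compute its second moments.

Define $J_d:\mathbb R^{m+1}\to\mathbb R^m$ by $(J_dx)_i=x_{i-d}$ for $1\le i\le m$, with $x_l=0$ if $l<0$. Note that $J_d=0$ for $d>m$. Define $\Phi:\mathbb R^m\to\mathbb R^{m+1}$ by $\Phi y=(\phi'y,y')'$. Then

$$X_{\tau_k}=\Phi J_{D_k}X_{\tau_{k-1}}+s_m\eta_{\tau_k}\iota_0.\tag{10}$$

The first identity in (3) and the definition (5) give respectively

$$\sum_df_dJ_dM_mJ_d'=N_m,\qquad\Phi N_m\Phi'+s_m^2\iota_0\iota_0'=M_m.\tag{11}$$

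Introduce the order-preserving linear map $\mathcal L(Z)=\sum_df_d\Phi J_dZJ_d'\Phi'$. By (11), $M_m=\mathcal L(M_m)+s_m^2\iota_0\iota_0'$, so that

$$M_m=s_m^2\sum_{l<k}\mathcal L^l(\iota_0\iota_0')+\mathcal L^k(M_m).\tag{12}$$

Hence the series $M^*=s_m^2\sum_{l\ge0}\mathcal L^l(\iota_0\iota_0')$ converges.

Iterating (10) backwards, a procedure which stops at the first duration larger than $m$, shows that $E^0(X_0X_0')=M^*$. The argument following (9) then gives $M^*\succ0$. Thus $M_m\preceq CM^*$ for some constant $C$, and

$$0\preceq\mathcal L^k(M_m)\preceq C\mathcal L^k(M^*)=Cs_m^2\sum_{l\ge k}\mathcal L^l(\iota_0\iota_0')\longrightarrow0.$$

From (12), $M^*=M_m$. The first row of this equality gives Assumption 3 and the required values of $\rho(1),\dots,\rho(m)$. ∎

### Proof of Proposition 3.2

By Proposition 3.1, we may suppose that $M_m\succ0$ for all $m$. Let $M$, $N$ and $c$ be the infinite versions of $M_m$, $N_m$ and $c_m$, and let $T=[\gamma(i-j)]_{i,j\ge1}$. The three matrices are bounded on $\ell^2$, and $M\succeq0$.

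Let $\ell^1_w\subset\ell^2$ be the space with norm $\sum_j(1+j)|x_j|$. A matrix whose entries are bounded in absolute value by $\beta(i-j)$ has norm at most $\sum_h(1+|h|)\beta(h)$ on both spaces.

*Step 1: $N$ is invertible on $\ell^2$, and $\phi:=N^{-1}c\in\ell^1_w$.*

Since $F>0$, the Wiener–Lévy theorem in the algebra of Fourier series with norm $\sum_h(1+|h|)|\beta(h)|$ gives $F=G|\psi|^2$. Here $\psi$ and $1/\psi$ are power series with coefficients in $\ell^1_w$. Thus $T=G\Psi'\Psi$, where $\Psi$ is the lower triangular Toeplitz matrix of $\psi$. It follows that $T$ is invertible on both spaces.

Write $N=pT+K_1+K_2$, where $K_1$ contains the entries $(u_{i\wedge j}-p)\gamma(i-j)$ with $i\wedge j>J$, and $K_2$ contains the others. Since $u_k\to p$, the matrix $pT+K_1$ is invertible on both spaces for large $J$. The matrix $K_2$ has finite rank and maps $\ell^2$ into $\ell^1_w$. By the Fredholm alternative, $N$ is invertible on $\ell^2$ if it is injective.

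For $x=(x_j)_{j\ge1}\in\ell^2$, set $x_0=0$, $x^{(d)}=(x_d,x_{d+1},\dots)'$ and $\nu_d=x^{(d)\prime}Mx^{(d)}\ge0$. From (3),

$$x'Nx=\nu_0=\sum_{d\ge1}f_d\nu_d,\qquad x'Tx=\sum_{d\ge0}P(D>d)\nu_d.$$

If $Nx=0$, then all the $\nu_d$ vanish because all the $f_d$ are positive. So $x'Tx=0$, and $x=0$.

Hence $N\succeq\delta I$ for some $\delta\in(0,1)$, and $\phi=(pT+K_1)^{-1}(c-K_2\phi)\in\ell^1_w$. Moreover,

$$s_\infty^2=\inf_{x\in\ell^2}(1-2c'x+x'Nx)=1-c'\phi.$$

*Step 2: the condition $s_\infty^2>0$ is sufficient.*

The Schur complement of $N$ in $M$ is positive, so $M\succeq2\varepsilon I$ for some $\varepsilon\in(0,1/2)$. The sequence $\rho(h)/(1-\varepsilon)$, $h\geq1$, has the positive definite matrix $\{M-\varepsilon\,diag(u_j)\}/(1-\varepsilon)$. Proposition 3.1 and a rescaling give a process $(r_t^{(m)})$ whose price changes have variance $1-\varepsilon$, and such that

$$E(r_t^{(m)}r_{t-h}^{(m)}|a_ta_{t-h}=1)=\rho(h),\qquad1\le h\le m.$$

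Choose $m$ so large that $2\sum_{h\ge1}|\rho(h)|\min(1,h/m)<\varepsilon$. Take two centered stationary Gaussian processes, independent of each other and of $(r_t^{(m)})$:

- $(y_t)$ has autocovariances $\max(1-|h|/m,0)$;
- $(\tilde y_t)$ has variance $\varepsilon$, and autocovariances $\rho(h)\min(1,h/m)$ for $h\ge1$.

Both exist, since their spectral densities are non-negative. Then $r_t=r_t^{(m)}y_t+a_t\tilde y_t$ fulfills Assumptions 1–3 and has the correlogram $\rho$.

*Step 3: the condition $s_\infty^2>0$ is necessary.*

Suppose that a process exists with $s_\infty^2=0$. By (9), $r_t=a_t\sum_{j\ge1}\phi_jr_{t-j}$ almost surely. We work under $P^0$. For $n\ge1$,

$$r_{\tau_n}=\zeta_n+\sum_{k=1}^{n-1}\phi_{\tau_n-\tau_k}r_{\tau_k},\qquad\text{where}\quad\zeta_k=\sum_{j\ge0}\phi_{\tau_k+j}r_{-j}.$$

By linearity, $r_{\tau_n}=\sum_{k=1}^nH_{k,n}\zeta_k$, where $H_{k,n}$ is the response at $\tau_n$ to a unit impulse at $\tau_k$. We have $H_{n,n}=1$.

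To express the other responses, let

$$U_dx=(0,\dots,0,\phi'x,x_1,x_2,\dots)',$$

with $d-1$ initial zeros. This operator maps the past seen from one price change to the past seen from the next one, $d$ days later. For $k<n$,

$$H_{k,n}=\phi'U_{D_n}\cdots U_{D_{k+2}}\iota_{D_{k+1}}.$$

Since $N\phi=c$ and $\phi'N\phi=1$, the computation (11) gives $\sum_df_dU_dNU_d'=N$. As $\iota_d\iota_d'\preceq N/\delta$, we obtain $E^0(H_{k,n}^2)\le1/\delta$ for all $k\le n$.

Now condition on $D_1=L$, which has positive probability. The variable $H_{k,n}$ depends only on $D_{k+1},\dots,D_n$, so it is independent of $(D_1,\zeta_k)$. Also $\tau_k\ge L+k-1$, and $E^0(r_{-j}^2)=u_j\le1$. The durations $D_1,D_2,\dots$ are independent of $\mathcal F_0$. Minkowski's inequality therefore yields, for all $n\geq1$,

$$E^0(r_{\tau_n}^2|D_1=L)^{1/2}\le\delta^{-1/2}\sum_{k\ge1}\ \sum_{i\ge L+k-1}|\phi_i|\le\delta^{-1/2}\sum_{i\ge L}i|\phi_i|.\tag{13}$$

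By the ergodic theorem, $n^{-1}\sum_{k=1}^nr_{\tau_k}^2$ converges in $L^1$ to a variable $Z$ with $E^0(Z)=1$. The backward averages have the same limit. So $Z$ is $\mathcal F_0$-measurable, and independent of $D_1$. Hence $E^0(Z|D_1=L)=1$ for every $L$, which contradicts (13) for large $L$. ∎

### Proof of Proposition 3.3

By Assumption 2, $a_t$ is now independent of $\mathcal F_{t-1}$. Set $\xi_t=a_t/p-1$, which has mean zero and variance $q/p$. When $F\geq0$ and $G>0$, write $F=G|\psi|^2$, where $\psi(z)=\sum_{j\ge0}\psi_jz^j$ is outer and $\psi_0=1$. As $F$ has mean one,

$$\sum_{j\ge1}\psi_j^2=1/G-1.\tag{14}$$

*Step 1: an admissible sequence satisfies $F\geq0$ and $G\ge q$.*

The function $F$ is proportional to a spectral density, so $F\ge0$. Let $Y_t$ be the linear projection of $r_t$ on its past, and let $e_t=r_t-Y_t$. By the Szegő–Kolmogorov formula, $E(e_t^2)=pG$. Therefore $E(r_tY_t)=E(Y_t^2)=p(1-G)$. Using $a_tr_t=r_t$ and the independence of $a_t$ and $Y_t$, we get

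$$0\le E(r_t-a_tY_t/p)^2=p-2(1-G)+(1-G)=G-q.\tag{15}$$

*Step 2: condition (a) is sufficient.*

Take $(\eta_t)$ as in (6), and $s^2=(G-q)/p$. Consider the equation

$$e_t=\xi_t\sum_{j\ge1}\psi_je_{t-j}+s\,a_t\eta_t.$$

Its right-hand side acts on the Hilbert space of square integrable martingale differences that are fixed functions of $(a_l,\eta_l)_{l\le t}$. By (14), this map is a contraction, with squared constant $(q/p)(1/G-1)<1$. Its fixed point satisfies

$$E(e_t^2)=\frac{G-q}{1-(q/p)(1/G-1)}=pG.$$

So $r_t=\sum_{j\ge0}\psi_je_{t-j}$ has autocovariances $p\gamma(h)$. Moreover,

$$r_t=a_t\Big(p^{-1}\sum_{j\ge1}\psi_je_{t-j}+s\eta_t\Big),$$

which shows that Assumptions 1–3 hold.

*Step 3: if $G>0$, then $\sum_jj\psi_j^2<\infty$.*

For $\delta\in(0,1)$, let $l_h$ be the Fourier coefficients of $\log(F+\delta)$. This function is $C^1$ by Assumption 4, so $\sum_hh^2l_h^2<\infty$. The function

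$$\chi(z)=\exp\Big(l_0/2+\sum_{h\ge1}l_hz^h\Big)=\sum_{j\geq0}\chi_jz^j$$

is bounded, and satisfies $|\chi|^2=F+\delta$ on the circle. Also $z\,d\chi/dz=\chi(z)\sum_{h\geq1}hl_hz^h$. Parseval's identity gives

$$\sum_jj\chi_j^2=\sum_{h\ge1}hl_h\gamma(h)\le\Big(\frac1{2\pi}\int_{-\pi}^\pi|\log(F+\delta)|\Big)\sum_{h\ge1}h|\gamma(h)|.$$

As $\delta\to0$, we have $\log(F+\delta)\to\log F$ in $L^1$, and hence $\chi_j\to\sqrt G\,\psi_j$ for each $j$. The claim follows from Fatou's lemma.

*Step 4: an admissible sequence with $G=q$ satisfies (b), and the process is a bounce process.*

The process has a spectral density and $G>0$, so its Wold representation is $r_t=\sum_{j\ge0}\psi_je_{t-j}$. From (15), $r_t=a_tY_t/p$, that is, $e_t=\xi_tY_t$. Since $r_t\ne0$ when $a_t=1$, and $a_t$ is independent of $Y_t$, we have $Y_t\ne0$ almost surely.

Let $S$ be the left shift on $\ell^2$, and let $\bar\psi=(\psi_1,\psi_2,\dots)$. Define the vector of all the linear forecasts

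$$x_t=\sum_{j\ge0}e_{t-j}S^j\bar\psi.$$

By Step 3, this is a stationary $\ell^2$-valued process, with $E\|x_t\|^2=pq\sum_jj\psi_j^2<\infty$. Its first coordinate is $x_t(1)=Y_{t+1}$. It satisfies $x_t=A_{a_t}x_{t-1}$, where

$$A_ax=Sx+(a/p-1)\,x(1)\,\bar\psi.$$

By (14), $\|\bar\psi\|^2=p/q$. Both possible values of $\xi=a/p-1$ satisfy $(p/q)\xi^2-1=\xi(q-p)/q$. Expanding the square therefore gives, for $a\in\{0,1\}$,

$$\|A_ax\|^2-\|x\|^2=(a/p-1)\,x(1)\,\Lambda(x),\qquad\Lambda(x):=2\langle\bar\psi,Sx\rangle+\frac{q-p}q\,x(1).\tag{16}$$

So $\|x_t\|^2$ is a non-negative martingale, and it converges almost surely. Its increments are stationary and tend to zero, so they vanish. Since $\xi_tY_t\ne0$, we deduce that $\Lambda(x_{t-1})=0$ almost surely. The $e_t$ are orthogonal with positive variance, and hence

$$\Lambda(S^j\bar\psi)=0,\qquad j\ge0.\tag{17}$$

With $h=j+1$, equation (17) reads $2q\sum_{k\ge1}\psi_k\psi_{k+h}=(p-q)\psi_h$. Adding $2q\psi_h$ to both sides gives

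$$2q\sum_{k\ge0}\psi_k\psi_{k+h}=\psi_h,\qquad h\ge1.$$

In addition, $2q\sum_{k\ge0}\psi_k^2=2$. Comparing Fourier coefficients, we get $F=q|\psi|^2=\mathrm{Re}\,\psi$ almost everywhere on the circle.

Set $B=2q\psi-1$. Then $|B|^2=4q(q|\psi|^2-\mathrm{Re}\,\psi)+1=1$ almost everywhere, so $B$ is inner, with $B_0=1-2p$. An inner function with $\sum_hh|B_h|^2<\infty$ is a finite Blaschke product (Newman and Shapiro (1962)), and Step 3 provides this condition. Finally, $p\rho(h)=\psi_h/2=B_h/(4q)$ for $h\geq1$, which is (b).

As $\psi$ is rational, the span $V$ of the vectors $S^j\bar\psi$ has finite dimension. It contains $x_t$, and it is invariant under $A_0$ and $A_1$. By (16) and (17), both maps are orthogonal on $V$. They are distinct, and they agree on the hyperplane $\{x\in V:x(1)=0\}$. Thus $A_1=A_0(I-2vv')$, where $v$ is a unit normal to this hyperplane. On $V$, $x(1)$ is a non-zero multiple of $v'x$. Since $r_t=a_tx_{t-1}(1)/p$, rescaling $x_t$ gives (7) with $O=A_0$.

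*Step 5: condition (b) is sufficient, and implies $G=q$.*

Under (b), $F=(1+\mathrm{Re}\,B)/(2q)=|1+B|^2/(4q)$. The function $1+B$ has positive real part in the disc, so it is outer. Hence $G=(1+B_0)^2/(4q)=q$.

Let $\theta=1-2p$ and $\varphi=(\theta-B)/(1-\theta B)$. This is a finite Blaschke product with real coefficients, and $\varphi(0)=0$. The rational function $(1+\varphi)/(1-\varphi)$ equals one at the origin and has positive real part in the disc. Its real part vanishes on the circle outside finitely many poles. Its Herglotz measure $\mu$ is therefore a symmetric probability with finite support, and

$$\omega(z):=\frac{\varphi(z)}{1-\varphi(z)}=\sum_{h\ge1}z^h\int\cos(h\lambda)\,d\mu(\lambda).$$

Let $O$ be block diagonal, with one plane rotation of angle $\lambda$ for each atom $\lambda$ of $\mu$. Let $v$ have squared length $\mu\{\lambda\}$ in the corresponding block. Then $\omega(z)=\sum_{h\ge1}z^hv'O^hv$.

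Put $R=I-2vv'$, so that the recursion in (7) is $x_t=OR^{a_t}x_{t-1}$. Take $x_0\sim\mathcal N(0,I)$ independent of $(a_t)$, and run this recursion in both directions of time. Conditionally on all the zeros, each $x_t$ is $\mathcal N(0,I)$. This gives the stationarity, the conditional normality of the price changes, and Assumptions 1 and 3. It also shows that $x_t$ is independent of $(a_l)_{l\in\mathbb Z}$. Since $\mathcal F_t\subset\sigma\{x_t,a_l:l\le t\}$, Assumption 2 holds.

Let $\bar R=E(R^{a_t})=I-2pvv'$. Using $Rv=-v$ and averaging over the $h-1$ intermediate dates, the correlogram of this process is

$$E(r_tr_{t-h}|a_ta_{t-h}=1)=-v'(O\bar R)^{h-1}Ov.$$

Its generating function is $-W(z)$, with $W(z)=zv'(I-zO\bar R)^{-1}Ov$. The resolvent identity gives $W=\omega-2p\,\omega W$. Since $B=(\theta-\varphi)/(1-\theta\varphi)$, we obtain

$$-W=-\frac{\omega}{1+2p\,\omega}=-\frac{\varphi}{1-\theta\varphi}=\frac{B-\theta}{1-\theta^2}.$$

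As $1-\theta^2=4pq$, this is the sequence in (b). ∎

### Proof of Proposition 3.4

For large $n$, there are $m+1$ consecutive dates at which $g=1$. On this window the zeros have the same law as $(a_t^*)$, and (4) holds. The necessity part of Proposition 3.1 only uses such a window. Applied to $(\epsilon_t)$, it gives $M_m\succ0$.

Conversely, let $(r_t^*)$ solve (6) with the zeros $(a_t^*)$. Take $(b_t)$ independent of it, and set $\epsilon_t=b_tr_t^*$. The conditional moments are those of $(r_t^*)$, by independence. On $\{a_t=1\}$ we have $a_t^*=1$, so the future of $(b_l,a_l^*)$ is independent of $\mathcal F_t$. All the returns since the last price change are zeros, and Assumption 2 follows. ∎

### Proof of Proposition 4.1

By (9), the risk of the linear forecast is $1-2c_m'\phi+\phi'N_m\phi=s_m^2$ for every process in the class. The process (6) belongs to the class by Proposition 3.1. For this process, $\eta_t$ is independent of $(a_t,\mathcal F_{t-1})$, so every forecast has risk at least $s_m^2$. ∎
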